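# Asymptotic Equivalence of Multivariate Density Estimation and Gaussian White Noise using Local Polynomial Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nussbaum's theorem states that $n$ independent draws from a smooth density on $[0,1]$ are asymptotically equivalent, in Le Cam's sense, to one observation of a Gaussian white noise model. Its known proofs work with bin counts or Haar expansions. These are poorly suited to dimension $d$, where more than $d/2$ derivatives must be exploited. We prove the theorem in every dimension, down to the sharp smoothness threshold. For $\eta$-Hölder densities on $[0,1]^d$ that are bounded away from zero, we show that the Le Cam distance has exact order $\min\{1,n^{-(2\eta-d)/(4\eta+2d)}\}$. In particular, the two experiments are asymptotically equivalent if and only if $\eta>d/2$. The proof adapts an idea of Jadbabaie, Makur, and Shah from empirical risk minimization: a gradient that is smooth in the data can be replaced at every step by a local polynomial fit, using linear maps that do not depend on the parameter. We apply this idea to the drift of a diffusion that generates the sample, and accumulate the errors by Girsanov's theorem.

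**Keywords:** Asymptotic equivalence · Le Cam distance · Density estimation · Local polynomial regression

## 1 Introduction

The *Gaussian white noise model* is the standard testing ground of nonparametric statistics. Sharp constants, adaptive estimators, and optimal tests are usually worked out there first. The justification is *asymptotic equivalence*: when the Le Cam distance between two experiments vanishes, every decision problem with bounded loss has the same limiting risks in both. For density estimation on the unit interval, Nussbaum [18] proved equivalence with white noise under Hölder smoothness $\eta>1/2$. The natural threshold in dimension $d$ is $\eta>d/2$, and Reiß [20] reached it for regression with Gaussian errors. To our knowledge, the corresponding statement for multivariate density estimation has remained open. We prove it, and we determine the exact order of the distance (Table 1).

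Given samples $X_1,\dots,X_n\in[0,1]^d$, all information about their density $f$ is contained in the empirical risk
$$f\mapsto-\frac1n\sum_{i=1}^n\log f(X_i).$$
The parameter of this risk is infinite-dimensional, but the loss is smooth in the $d$-dimensional data. Jadbabaie, Makur, and Shah [11] showed how to use such smoothness in optimization. At each iteration of gradient descent, they replace the gradient, viewed as a function of the data, by a local polynomial fit. They then add up the squared fitting errors along the trajectory.

Their fitting weights do not depend on the parameter. This is the property needed to compare experiments, since a transformation of the data is not allowed to know $f$.

**Table 1.** Le Cam distance between density estimation and Gaussian white noise.

| Reference | Dimension | Smoothness | Distance |
|---|---|---|---|
| Nussbaum [18] | $d=1$ | $\eta>1/2$ | $o(1)$ |
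| Brown and Zhang [3] | $d=1$ | $\eta=1/2$ | does not vanish |
| Ray and Schmidt-Hieber [19] | $d=1$ | $1/2<\eta\le1$ | $\Theta(n^{-(2\eta-1)/(4\eta+2)})$ |
| Theorem 2 | every $d$ | every $\eta>0$ | $\Theta(\min\{1,n^{-(2\eta-d)/(4\eta+2d)}\})$ |

Our main contributions are as follows.

1. We correct the evaluation of functions at random points to an exact isometry, with an error controlled separately at each resolution (Proposition 1). No lower bound on the eigenvalues of the design matrix is needed.
2. We combine this isometry with local polynomial fits (Proposition 2) to convert $m$ draws from a density $1+u$ into white noise, and back. The squared Hellinger error is $O(\|u\|_\eta^2+m\|u\|_\eta^4)$ whenever $\eta>d/2$ (Theorem 1).
3. We determine both deficiencies between density estimation and white noise up to constant factors, for all $d$ and $\eta$. The same result holds for Poisson intensity estimation (Theorem 2).

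The rest of this section reviews earlier work and fixes definitions. Section 2 presents the construction and the results. Section 3 proves the statements about polynomial regression, and Section 4 proves the two theorems. Section 5 concludes.

### 1.1 Related Literature

The comparison of experiments is developed in [14]. Its nonparametric theory begins with Brown and Low [2] for regression and Nussbaum [18] for densities. Nussbaum's proof uses a functional Komlós–Major–Tusnády coupling based on Haar expansions [13]. Explicit transformations of bin counts were given by Carter [4] and by Brown, Carter, Low, and Zhang [1]. Ray and Schmidt-Hieber [19] obtained matching bounds in one dimension for $1/2<\eta\le1$. They also treat densities close to zero, which we do not. Multivariate couplings of empirical processes are available [6, 13, 21], but they exploit smoothness only up to first order.

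Multivariate equivalence is better understood when the noise is already Gaussian. Carter [5] treated regression in two dimensions, Reiß [20] treated regression in all dimensions, and Dalalyan and Reiß [7] treated ergodic diffusions. For random designs, Reiß orthonormalizes a basis from coarse to fine in the empirical inner product. Proposition 1 is inspired by that argument, but replaces the orthonormalization with a formula that tolerates singular designs.

We borrow several other ideas. The repeated polynomial fitting of a gradient comes from [11], and a piecewise polynomial variant appears in [15]. The diffusion that generates a sample is Föllmer's process [9, 16]. Eldan, Mikulincer, and Zhai [8] used such embeddings to prove quantitative central limit theorems. The two-step sample splitting is Nussbaum's. Our lower bound follows the scheme of [19], which combines an asymmetric product prior with a thresholded Hamming loss. Poissonization by adding artificial observations goes back to Le Cam; see [17, 19].

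### 1.2 Notation

We write $\Phi$ for the standard normal distribution function, applied coordinatewise to vectors. We write $\gamma_t$ for the law $N(0,tI_d)$, and $\xi$ for a random vector with law $\gamma_1$.

Total variation distance, Hellinger distance, and relative entropy are normalized so that $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2\le2$ and $\mathrm{TV}^2\le H^2\le\mathrm{KL}$.

For an element $\mu$ of a separable Hilbert space, $\mathcal N(\mu)$ denotes the observation of $\mu$ in standard white noise. That is, its coordinates in an orthonormal basis are observed with independent $N(0,1)$ errors.

The constants $c,C>0$ may change from line to line. They depend only on the parameters $d,\eta,b,L$ introduced next.

### 1.3 Smoothness Assumptions and Experiments

Fix $\eta>0$, and put $l=\lceil\eta\rceil-1$ and $\alpha=\min\{\eta,1\}$. The Hölder space $C^\eta$ has norm
$$\|g\|_\eta=\max_{|a|\le l}\|\partial^ag\|_\infty+\max_{|a|=l}\sup_{x\ne y}\frac{|\partial^ag(x)-\partial^ag(y)|}{\|x-y\|^{\eta-l}}.$$
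We use the standard facts that multiplication by, and composition with, a map having bounded derivatives of all orders are bounded operations on $C^\eta$.

For fixed $0<b<1<L$, the parameter space is
$$\Sigma=\Big\{f:[0,1]^d\to[b,\infty)\ :\ \int f=1,\ \|f\|_\eta\le L\Big\}.$$
We compare three experiments indexed by $f\in\Sigma$.

1. **Density estimation** $\mathcal D_n$: observe $n$ independent draws from $f$.
2. **Poisson intensity estimation** $\mathcal P_n$: observe a Poisson process with intensity $nf$.
3. **White noise** $\mathcal G_n$: observe $\mathcal N(2\sqrt{nf})$ in $L^2([0,1]^d)$, that is, $dY=2\sqrt{nf}\,dx+dW$.

### 1.4 Le Cam Distance

Let $\mathcal E=(P_\theta)$ and $\mathcal F=(Q_\theta)$ be experiments on standard Borel spaces with a common parameter set. The *deficiency* and the *Le Cam distance* are
$$\delta(\mathcal E,\mathcal F)=\inf_{\mathsf K}\sup_\theta\mathrm{TV}(\mathsf KP_\theta,Q_\theta),\qquad\Delta(\mathcal E,\mathcal F)=\max\{\delta(\mathcal E,\mathcal F),\delta(\mathcal F,\mathcal E)\},$$
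where $\mathsf K$ ranges over Markov kernels. For a loss with values in $[0,1]$, the Bayes risk in $\mathcal E$ exceeds that in $\mathcal F$ by at most $\delta(\mathcal E,\mathcal F)$.

Given a function $\epsilon(\theta)$, we write $\mathcal E\approx_\epsilon\mathcal F$ if there are kernels $\mathsf K,\mathsf K'$ such that
$$H^2(\mathsf KP_\theta,Q_\theta)\le\epsilon(\theta)\quad\text{and}\quad H^2(\mathsf K'Q_\theta,P_\theta)\le\epsilon(\theta)\qquad\text{for all }\theta.$$
This implies $\Delta^2\le\sup_\theta\epsilon(\theta)$. We use four elementary rules.

- **(R1) Chains and products.** If $\mathcal E\approx_\epsilon\mathcal F\approx_{\epsilon'}\mathcal F'$, then $\mathcal E\approx_{2\epsilon+2\epsilon'}\mathcal F'$. Errors add over independent products.
- **(R2) Conditioning.** Suppose two experiments share a first observation $Y$. Suppose their conditional laws given $Y$ depend on $Y$ only through a countably valued statistic $\iota(Y)$, and are related by $\approx_{\epsilon_i}$ when $\iota(Y)=i$. Then the full experiments are related with error $\mathbb E_\theta[\epsilon_{\iota(Y)}(\theta)]$.
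- **(R3) Sufficiency.** If all the densities $dP_\theta/dP_0$ are functions of one statistic, then observing only that statistic gives an experiment related by $\approx_0$. The reverse kernel is the conditional law under $P_0$.
- **(R4) Gaussian shifts.** We have $\mathcal N(\mu_\theta)\approx_\epsilon\mathcal N(\mu'_\theta)$ with $\epsilon=\|\mu_\theta-\mu'_\theta\|^2/4$. Also, $\mathcal N(\mu_\theta)\approx_0\mathcal N(U\mu_\theta)$ for any linear isometry $U$ from the span of the $\mu_\theta$ into a Hilbert space.

## 2 Main Results and Discussion

We first give two results on polynomial regression. We then describe the transformation built from them and state its consequences.

### 2.1 Local Polynomial Regression

Let $\gamma$ be a probability measure on $\mathbb R^d$. Let $V_0\subset\dots\subset V_J$ be finite-dimensional spaces of Borel functions in $L^4(\gamma)$, on which the $L^2(\gamma)$ inner product is nondegenerate. Let $\Pi_j$ be the orthogonal projection onto $V_j$, with $\Pi_{-1}=0$. Put
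$$K_j(z)=\sum_\phi\phi(z)^2,$$
where $\phi$ runs over an orthonormal basis of $V_j$. Thus $\int K_j\,d\gamma=\dim V_j$.

Given design points $z_1,\dots,z_m$, define the following operators on $V_J$:
$$Sv=m^{-1/2}\big(v(z_i)\big)_{i\le m},\qquad\Gamma=S^*S-I,\qquad A=\frac12\sum_{j=0}^J(\Pi_j+\Pi_{j-1})\,\Gamma\,(\Pi_j-\Pi_{j-1}).$$
The operator $A$ is the block triangular part of $\Gamma$. It lets each resolution interact only with itself and coarser ones. Finally, set
$$O=\begin{pmatrix}S\\A\end{pmatrix}(I+A)^{-1}:V_J\to\mathbb R^m\oplus V_J.\tag{1}$$

**Proposition 1 (Isometric Correction).** *For every design, $I+A$ is invertible and $O$ is an isometry. Suppose the design points $Z_i$ are independent with law $(1+r)\gamma$, where $\|r\|_\infty\le\kappa\le1$. Then for every $v\in V_J$, with $w_j=(\Pi_j-\Pi_{j-1})v$,*
$$\Big(\mathbb E\big\|\big((v(Z_i))_{i\le m},0\big)-\sqrt m\,Ov\big\|^2\Big)^{1/2}\le2\sum_{j=0}^J\bigg[\Big(2\int K_jw_j^2\,d\gamma\Big)^{1/2}+\kappa\sqrt m\,\|w_j\|_{L^2(\gamma)}\bigg].$$

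We apply this to a time-dependent gradient field. For $u\in C^\eta([0,1]^d)$, define
$$u_t(z)=\mathbb E\,u\big(\Phi(z+\sqrt{1-t}\,\xi)\big),\qquad t\in[0,1],\ z\in\mathbb R^d.\tag{2}$$
At time $t\in(0,1)$ we take $\gamma=\gamma_t$ and use the following nested spaces $V_{j,t}$.

- **Local fits, for $t\ge1/32$.** Partition $\mathbb R$ into the dyadic intervals of length $2^{-j}$ in $[-j,j)$ and the two remaining half-lines. Consider the functions that are polynomials of degree at most $l$ on each bounded interval and constant on each half-line. Let $V_{j,t}$ be the $d$-fold tensor power of this space.
- **Global fits, for $t<1/32$.** Let $V_{j,t}$ consist of all polynomials of total degree at most $j$.

We add the subscript $t$ to the associated objects, and write $\|\cdot\|_{\gamma_t}$ for the norm of $L^2(\gamma_t)$.

**Proposition 2 (Fitting the Gradient).** *Let $\eta>d/2$. There is $\vartheta=\vartheta(d,\eta)\in(0,1)$ with the following property. Let $u\in C^\eta([0,1]^d)$, let $v_t=\partial_ku_t$ for some coordinate $k$, and put $w_{j,t}=(\Pi_{j,t}-\Pi_{j-1,t})v_t$. Then for all $j\ge0$,*
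$$\int_0^1\Big(\int K_{j,t}w_{j,t}^2\,d\gamma_t+\|w_{j,t}\|_{\gamma_t}^2+\|v_t-\Pi_{j,t}v_t\|_{\gamma_t}^2\Big)dt\le C\vartheta^{2j}\|u\|_\eta^2.$$

Both propositions are proved in Section 3.

### 2.2 Asymptotic Equivalence using Local Polynomial Regression

#### 2.2.1 Description of Construction

Suppose that $X_1,\dots,X_m$ have density $1+u$. Join the origin to each $\Phi^{-1}(X_i)$ by a Brownian bridge. The resulting paths are independent diffusions with drift $\nabla\log(1+u_t)$. At each instant, their increments form a regression problem with Gaussian noise and a random design. The regression function is close to $\nabla u_t$, which is smooth in the data. The isometry (1) converts these increments into noisy observations of its polynomial coefficients.

**Algorithm 1** (from a sample to white noise).

*Input:* points $X_1,\dots,X_m\in(0,1)^d$.

1. *Initialization.* Choose $J$ with $m\vartheta^{2J}\le1$. Identify $V_{J,t}$ with a Euclidean space by applying Gram–Schmidt to a fixed basis on each of the two time intervals. Let $p$ be the larger of the two dimensions.
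2. *Paths.* Draw independent Brownian bridges $Z^i$ on $[0,1]$ from $0$ to $\Phi^{-1}(X_i)$. For each $k\le d$, draw an independent Brownian motion $B^k$ in $\mathbb R^p$. Let $\omega^k$ be the path in $\mathbb R^{m+p}$ formed by the $k$th coordinates of $Z^1,\dots,Z^m$, followed by $B^k$.
3. *Regression.* At time $t$, form $O_t$ from (1) with design $Z^1_t,\dots,Z^m_t$. Regard it as an isometry into $\mathbb R^{m+p}$, padding with zeros if necessary.
4. *Output.* Return the processes $\beta=(\beta^k)_{k\le d}$ given by $d\beta^k_t=O_t^*\,d\omega^k_t$ on each of the two time intervals.

No step uses $u$.

#### 2.2.2 Analysis of Construction

The first theorem bounds the error of this transformation and of its reverse.

**Theorem 1 (Local Equivalence).** *Let $\eta>d/2$ and let $m\ge0$ be an integer. Let $u$ range over the functions in $C^\eta([0,1]^d)$ for which $1+u$ is a probability density. Then*
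$$(1+u)^{\otimes m}\approx_\epsilon\mathcal N(\sqrt m\,u),\qquad\epsilon(u)=C\big(\|u\|_\eta^2+m\|u\|_\eta^4\big).$$

Applying Theorem 1 on small cells, around a pilot estimate of $f$, gives the upper bound in our main result.

**Theorem 2 (Le Cam Distance).** *Let $d\ge1$, $\eta>0$, and $0<b<1<L$. Put*
$$r_n=\min\big\{1,\ n^{-(2\eta-d)/(4\eta+2d)}\big\}.$$
*For $\mathcal E_n\in\{\mathcal D_n,\mathcal P_n\}$ and all sufficiently large $n$,*
$$c\,r_n\le\min\{\delta(\mathcal E_n,\mathcal G_n),\delta(\mathcal G_n,\mathcal E_n)\}\le\Delta(\mathcal E_n,\mathcal G_n)\le C\,r_n.$$
*In particular, $\Delta(\mathcal D_n,\mathcal G_n)\to0$ if and only if $\eta>d/2$.*

We make three remarks. Firstly, for every loss with values in $[0,1]$, the minimax risks of the three experiments agree up to $Cr_n$, and so do their Bayes risks. No periodicity or boundary condition is imposed on $f$.

Secondly, the rate improves with every additional derivative, and its exponent tends to the parametric value $1/2$ as $\eta\to\infty$. Even for $d=1$, this extends the upper bound of [19] beyond $\eta\le1$ for densities bounded away from zero.

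Thirdly, the threshold can be read off from Proposition 1. Up to powers of $j$, resolution $j$ has $2^{jd}$ coefficients and carries a component of size $2^{-j\eta}$. It therefore contributes about $2^{j(d/2-\eta)}$, which is summable exactly when $\eta>d/2$. The triangular form of $A$ is what keeps a coarse component from being charged for all the fine coefficients.

## 3 Proofs for Local Polynomial Regression

### 3.1 Proof of Proposition 1

Expanding the definition of $A$ gives a telescoping sum:
$$A+A^*=\sum_{j=0}^J(\Pi_j\Gamma\Pi_j-\Pi_{j-1}\Gamma\Pi_{j-1})=\Gamma=S^*S-I.$$
Hence, for $v\in V_J$,
$$\langle(I+A)v,v\rangle=\tfrac12\big(\|v\|^2+\|Sv\|^2\big),\qquad\|(I+A)v\|^2=\|Sv\|^2+\|Av\|^2.$$
The first identity shows that $I+A$ is invertible. The second shows that $O$ is an isometry.

Since $Ov=(Sv,Av)-OAv$, we obtain
$$\|(Sv,0)-Ov\|\le2\|Av\|\le2\sum_{j=0}^J\|\Pi_j\Gamma w_j\|.\tag{3}$$
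The last step uses that $\frac12(\Pi_j+\Pi_{j-1})$ is a contraction that vanishes on the orthogonal complement of $V_j$.

For an element $\phi$ of an orthonormal basis of $V_j$,
$$\langle\phi,\Gamma w_j\rangle=\frac1m\sum_{i=1}^m\phi(Z_i)w_j(Z_i)-\int\phi w_j\,d\gamma.$$
This variable has mean $\int\phi w_jr\,d\gamma$ and variance at most $\frac2m\int\phi^2w_j^2\,d\gamma$. Summing over $\phi$ and applying Bessel's inequality gives
$$\mathbb E\|\Pi_j\Gamma w_j\|^2\le\frac2m\int K_jw_j^2\,d\gamma+\kappa^2\|w_j\|^2.$$
Multiply (3) by $\sqrt m$ and apply Minkowski's inequality. ∎

### 3.2 Proof of Proposition 2

By homogeneity, assume $\|u\|_\eta=1$. Put $g=u\circ\Phi$ and $s=\sqrt{1-t}$. Then $\|g\|_\eta\le C$ on $\mathbb R^d$. Differentiating the Gaussian kernel gives
$$v_t(z)=s^{-1}\mathbb E[\xi_k\,g(z+s\xi)]=s^{-1}\mathbb E\big[\xi_k\big(g(z+s\xi)-g(z)\big)\big].\tag{4}$$
Since $g$ is $\alpha$-Hölder,
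$$\|v_t\|_\infty\le Cs^{\alpha-1}\qquad(0\le t<1).\tag{5}$$

**Local fits.** Let $t\ge1/32$. Because $\gamma_t$ is a product measure, $\Pi_{j,t}=\pi_1\cdots\pi_d$, where $\pi_i$ is the univariate projection acting on coordinate $i$.

We first bound $\pi_i$ in the supremum norm. On a half-line, it takes an average. On a bounded interval of the partition, it is a weighted least squares fit, and the weight varies by a factor of at most $\exp(j2^{-j}/t)\le e^{16}$. By the Legendre expansion, the maximum of a polynomial of degree at most $l$ on an interval is at most $l+1$ times its root mean square there. Therefore
$$\|\pi_i\|_{\infty\to\infty}\le(l+1)e^8.$$

Next, fix $\xi$ and consider $g(\cdot+s\xi)$ as a function of coordinate $i$. On each bounded interval, it is within $C2^{-j\eta}$ of a Taylor polynomial, which $\pi_i$ reproduces. On each half-line, its oscillation is at most $C\Phi(|\xi_i|-j)^\alpha$, because $u$ is $\alpha$-Hölder. Splitting according to whether $|\xi_i|\le j/2$ shows that
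$$\mathbb E\big[|\xi_k|\,\Phi(|\xi_i|-j)^\alpha\big]\le Ce^{-\alpha j^2/16}\le C2^{-j\eta}.$$
Thus (4) gives $\|(I-\pi_i)v_t\|_\infty\le Cs^{-1}2^{-j\eta}$.

Now use the identity $I-\Pi_{j,t}=\sum_i\pi_1\cdots\pi_{i-1}(I-\pi_i)$ together with (5). For all $j\ge0$,
$$\|v_t-\Pi_{j,t}v_t\|_\infty+\|w_{j,t}\|_\infty\le Cs^{-1}\min\{s^\alpha,2^{-j\eta}\}.$$
The square of the right side has time integral at most
$$C\int_0^1\min\{s^{2\alpha},4^{-j\eta}\}\frac{ds}s\le C(1+j)4^{-j\eta}.$$
Also, $\int K_{j,t}\,d\gamma_t=\dim V_{j,t}\le C(1+j)^d2^{jd}$. These times therefore contribute at most $C(1+j)^{d+1}2^{-j(2\eta-d)}$.

**Global fits.** Let $t<1/32$. Put $a=\sqrt{2t}<1/4$ and $\tilde v(y)=v_{1/2}(y/\sqrt2)$. The semigroup property gives
$$v_t(\sqrt t\,y)=\mathbb E\,\tilde v\big(ay+\sqrt{1-a^2}\,\xi\big).$$
By Mehler's formula, this operation multiplies the Hermite component of degree $j$ by $a^j$. Since $\|\tilde v\|_\infty\le C$ by (5),
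$$\|w_{j,t}\|_{\gamma_t}+\|v_t-\Pi_{j,t}v_t\|_{\gamma_t}\le C4^{-j}.$$
Gaussian hypercontractivity states that $\|q\|_{L^4}\le3^{j/2}\|q\|_{L^2}$ for polynomials $q$ of degree at most $j$ [12, Chapter 5]. Together with the Cauchy–Schwarz inequality, it yields
$$\int K_{j,t}w_{j,t}^2\,d\gamma_t\le(j+1)^d\,9^j\,\|w_{j,t}\|_{\gamma_t}^2\le C(j+1)^d(9/16)^j.$$

The proposition follows for any $\vartheta$ with $\max\{3/4,\,2^{d/2-\eta}\}<\vartheta<1$. ∎

## 4 Proofs of Equivalence Analysis

### 4.1 Proof of Theorem 1

The case $m=0$ is trivial. Our kernels will not depend on $u$, and $H^2\le2$. It therefore suffices to prove the bound when $\|u\|_\infty\le1/2$.

Let $P_0$ be the law under which $\omega=(\omega^k)_{k\le d}$ is a standard Brownian motion. We realize the sample and a Gaussian experiment on this one probability space, and then compare them.

**Step 1: the sample.** Define $P_u$ by
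$$\frac{dP_u}{dP_0}=\prod_{i=1}^m\big(1+u(\Phi(Z^i_1))\big).$$
This is the law of the paths in Algorithm 1. By (R3), $(P_u)\approx_0(1+u)^{\otimes m}$.

Under $P_0$, the process $u_t(Z^i_t)$ is a continuous martingale that starts at $\int u=0$. Itô's formula gives $du_t(Z^i_t)=\nabla u_t(Z^i_t)\cdot dZ^i_t$. This has three consequences. First,
$$\sum_{k=1}^d\int_0^1\|\partial_ku_t\|_{\gamma_t}^2\,dt=\|u\|_{L^2}^2.\tag{6}$$
Second, under $P_u$ the points $Z^1_t,\dots,Z^m_t$ are independent with law $(1+u_t)\gamma_t$, and $\|u_t\|_\infty\le\|u\|_\infty$. Third,
$$\frac{dP_u}{dP_0}=\exp\Big(\int_0^1a_t\cdot d\omega_t-\frac12\int_0^1\|a_t\|^2dt\Big),\qquad a^k_t=\bigg(\Big(\frac{\partial_ku_t}{1+u_t}(Z^i_t)\Big)_{i\le m},\,0\bigg).$$

**Step 2: the Gaussian experiment.** The process $O_t$ is predictable and satisfies $O_t^*O_t=I$. By Lévy's characterization, under $P_0$ the output $\beta$ consists of independent standard Brownian motions on the two time intervals.

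Put $\bar v^k_t=\Pi_{J,t}\partial_ku_t$ and $\bar a^k_t=\sqrt m\,O_t\bar v^k_t$. Define $Q_u$ by
$$\frac{dQ_u}{dP_0}=\exp\Big(\int_0^1\bar a_t\cdot d\omega_t-\frac12\int_0^1\|\bar a_t\|^2dt\Big).$$
Since $O_t$ is an isometry, the exponent equals
$$\sum_{k=1}^d\Big(\sqrt m\int_0^1\langle\bar v^k_t,d\beta^k_t\rangle-\frac m2\int_0^1\|\bar v^k_t\|_{\gamma_t}^2\,dt\Big).$$
Here $\bar v$ is deterministic, so the density is a function of $\beta$. By (R3), the Cameron–Martin theorem, and (R4), we have $(Q_u)\approx_0\mathcal N(\sqrt m\,\bar v)$ in the Hilbert space $L^2(dt\,\gamma_t(dz);\mathbb R^d)$.

Proposition 2 and the choice of $J$ give
$$m\sum_{k=1}^d\int_0^1\|\partial_ku_t-\bar v^k_t\|_{\gamma_t}^2\,dt\le C\|u\|_\eta^2.\tag{7}$$
By (6), the map $u\mapsto(\nabla u_t)_t$ is a linear isometry on functions with integral zero. Both parts of (R4) now show that $(Q_u)\approx_\epsilon\mathcal N(\sqrt m\,u)$ with $\epsilon=C\|u\|_\eta^2$.

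**Step 3: comparison.** By (5), $\|a_t\|$ and $\|\bar a_t\|$ are bounded by a deterministic square-integrable function of $t$. By Girsanov's theorem, $\omega_t-\int_0^ta_{t'}\,dt'$ is a Brownian motion under $P_u$. Taking the expectation of $\log(dP_u/dQ_u)$ gives
$$\mathrm{KL}(P_u\|Q_u)=\frac12\sum_{k=1}^d\int_0^1\mathbb E_{P_u}\|a^k_t-\bar a^k_t\|^2\,dt.$$
We pass from $a^k_t$ to $\bar a^k_t$ by three replacements, and bound the integrated mean square of each change.

1. Replace $\partial_ku_t/(1+u_t)$ by $\partial_ku_t$. By (6), the total cost is
$$m\sum_k\int_0^1\!\!\int\frac{u_t^2(\partial_ku_t)^2}{1+u_t}\,d\gamma_t\,dt\le2m\|u\|_\infty^4.$$
2. Replace $\partial_ku_t$ by $\bar v^k_t$. Since $1+u_t\le2$, the cost is at most $C\|u\|_\eta^2$ by (7).
3. Replace $\big((\bar v^k_t(Z^i_t))_i,0\big)$ by $\sqrt m\,O_t\bar v^k_t$. Apply Proposition 1 at each time with $\kappa=\|u\|_\infty$. Minkowski's inequality in $L^2(dt)$ and Proposition 2 bound the square root of the cost by
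$$C\sum_{j\ge0}\vartheta^j\|u\|_\eta\big(1+\sqrt m\,\|u\|_\infty\big).$$

Thus $H^2(P_u,Q_u)\le C(\|u\|_\eta^2+m\|u\|_\eta^4)$. Combining the three steps by (R1) completes the proof. ∎

### 4.2 Proof of the Upper Bound in Theorem 2

Set $h=1/\lceil n^{1/(2\eta+d)}\rceil$, and split $[0,1]^d$ into $N=h^{-d}$ cubes of side $h$. Then
$$nh^d\asymp h^{-2\eta},\qquad r_n\asymp\min\{1,h^{\eta-d/2}\}.\tag{8}$$
Lemma 3 in Appendix A gives $\Delta(\mathcal D_n,\mathcal P_n)\le Ch^\eta=o(r_n)$. It therefore suffices to prove both bounds of the theorem for $\mathcal P_n$. The upper bound is trivial for $\eta\le d/2$, so assume $\eta>d/2$ in this subsection.

We use the following result of Brown, Carter, Low, and Zhang [1, Theorem 4]. Let $M$ be Poisson with mean $\mu$, and let $U$ be independent and uniform on $[-\frac12,\frac12)$. Then the squared Hellinger distance between the law of $2\,\mathrm{sgn}(M+U)\sqrt{|M+U|}$ and $N(2\sqrt\mu,1)$ is $O(1/\mu)$. Since $M$ can be recovered from the transformed variable,
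$$\mathrm{Poisson}(\mu)\approx_{C/\mu}N(2\sqrt\mu,1).\tag{9}$$

Let $\mathcal Q$ be the set of polynomials $q$ of total degree at most $l$ with $b/2\le q\le2L$ on $[0,1]^d$. Their coefficients are uniformly bounded.

**Lemma 1 (One Cell).** *Fix $q\in\mathcal Q$ and $\lambda\ge1$. Let $g$ range over the functions in $C^\eta([0,1]^d)$ with $b\le g\le L$. Then the Poisson process with intensity $\lambda g$ and the observation $\mathcal N(2\sqrt{\lambda g})$ are related by $\approx_\epsilon$, where*
$$\epsilon(g)=C\big(\lambda^{-1}+\lambda\|g-q\|_\eta^4\big).$$

*Proof.* Put $\rho=\|g-q\|_\eta$, $a=\int g$, $a_0=\int q$, and $\bar q=q/a_0$. Define $u$ by $g=a\bar q(1+u)$. Then
$$u=\frac{a_0(g-q)+(a_0-a)q}{aq},\qquad\int u\bar q=0,\qquad\|u\|_\eta\le C\rho.$$

We first transport $\bar q$ to the uniform density. Let $q_k$ be the marginal density of the first $k$ coordinates under $\bar q$, with $q_0=1$. The Knothe–Rosenblatt map
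$$R_k(x)=\frac{\int_0^{x_k}q_k(x_1,\dots,x_{k-1},y)\,dy}{q_{k-1}(x_1,\dots,x_{k-1})}$$
is a bijection of the cube. Its Jacobian is triangular, with diagonal entries $q_k/q_{k-1}\ge c$ and determinant $\bar q$. Hence the derivatives of $R$ and $R^{-1}$ of each fixed order are bounded uniformly over $q\in\mathcal Q$. A point with density $g/a$ is mapped by $R$ to a point with density $1+u\circ R^{-1}$, and $\|u\circ R^{-1}\|_\eta\le C\rho$.

The Poisson process is equivalent to a count $M\sim\mathrm{Poisson}(\lambda a)$ followed by $M$ independent draws from $g/a$. The map $u\circ R^{-1}\mapsto u\sqrt{\bar q}$ is a linear isometry into the orthogonal complement of $\sqrt{\bar q}$ in $L^2$. We make four replacements.

1. By Theorem 1, (R2), and (R4), replace the draws by $\mathcal N(\sqrt M\,u\sqrt{\bar q})$ on this complement. The error is at most $C(\rho^2+\lambda\rho^4)$.
2. Replace $\sqrt M$ in this mean by $\sqrt{\lambda a}$. The error is at most $C\rho^2$, because $\mathbb E(\sqrt M-\sqrt{\lambda a})^2\le\mathrm{Var}(M)/(\lambda a)=1$. The Gaussian observation is now independent of $M$.
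3. By (9), replace $M$ by $N(2\sqrt{\lambda a},1)$, with error $C/\lambda$. Use this variable as the coordinate along $\sqrt{\bar q}$. The result is $\mathcal N\big(\sqrt{\lambda a\bar q}\,(2+u)\big)$ on all of $L^2$.
4. Replace $2+u$ by $2\sqrt{1+u}$. Their difference is $(\sqrt{1+u}-1)^2\le u^2$, so the error is at most $C\lambda\rho^4$.

The final mean is $2\sqrt{\lambda g}$. The lemma follows from (R1) and $\rho^2\le\lambda^{-1}+\lambda\rho^4$. ∎

We now remove the dependence on a known $q$. By thinning and superposition, $\mathcal P_n\approx_0\mathcal P_{n/2}\otimes\mathcal P_{n/2}$. By (R4), $\mathcal G_n\approx_0\mathcal G_{n/2}\otimes\mathcal G_{n/2}$.

For a cell $Q$ with lower corner $x_Q$, write $f_Q(x)=f(x_Q+hx)$, and put $\lambda=nh^d/2$. After rescaling, $\mathcal P_{n/2}$ and $\mathcal G_{n/2}$ are the products over cells of the two experiments in Lemma 1 with $g=f_Q$.

By Lemma 2 in Appendix A, either half-size experiment yields finitely valued estimates $\hat q_Q\in\mathcal Q$ with $\mathbb E\|f_Q-\hat q_Q\|_\eta^4\le Ch^{4\eta}$. Compute them from the first Poisson half, and apply Lemma 1 to every cell of the second half. Then compute them from the second, Gaussian, half, and apply Lemma 1 to the first half. By (R1) and (R2),
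$$\mathcal P_{n/2}\otimes\mathcal P_{n/2}\ \approx_\epsilon\ \mathcal P_{n/2}\otimes\mathcal G_{n/2}\ \approx_\epsilon\ \mathcal G_{n/2}\otimes\mathcal G_{n/2},$$
where, by (8),
$$\epsilon=CN(\lambda^{-1}+\lambda h^{4\eta})\le Ch^{2\eta-d}.$$
Hence $\Delta(\mathcal P_n,\mathcal G_n)\le Cr_n$. ∎

### 4.3 Proof of the Lower Bound in Theorem 2

Let $\eta>0$ be arbitrary, and now put $\lambda=nh^d$. Fix $\psi\in C_c^\infty((0,1)^d)$ with $\int\psi=0$, $\int\psi^2=1$, and $m_3=\int\psi^3\ne0$. For $\theta\in\{0,1\}^N$, define
$$f_\theta(x)=1+\frac\kappa{\sqrt\lambda}\sum_Q\theta_Q\,\psi\Big(\frac{x-x_Q}h\Big).$$
Since $\lambda^{-1/2}\le Ch^\eta$, all these functions belong to $\Sigma$ if $\kappa>0$ is a small enough constant. Both experiments are then products of $N$ identical binary experiments.

**Step 1: one cell.** In either binary experiment, let $\Lambda$ be the likelihood ratio of $\theta_Q=1$ against $\theta_Q=0$. If the prior odds in favor of $\theta_Q=0$ are $x$, the Bayes error probability is
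$$e(x)=\frac{\mathbb E_0\min\{\Lambda,x\}}{1+x}.$$
We claim that, for large $n$ and for each choice of sign, some $x$ satisfies
$$\pm\big(e_{\mathcal P}(x)-e_{\mathcal G}(x)\big)\ge c\lambda^{-1/2}.\tag{10}$$

For $\tau>0$, put $T(\tau)=\mathbb E_0[\Lambda\tau/(\Lambda+\tau)]$. With $\zeta=\frac12+\mathrm iy$, we have
$$T(\tau)=\int_0^\infty e(x)\,\frac{2\tau^2(1+x)}{(x+\tau)^3}\,dx=\int_{\mathbb R}\frac{\tau^{1-\zeta}\,\mathbb E_0\Lambda^\zeta}{2\cosh\pi y}\,dy.\tag{11}$$
The first identity follows by integrating $\min\{\Lambda,x\}$ against $2\tau^2(x+\tau)^{-3}$. The second follows from $\int e^{\mathrm iyz}\,\mathrm{sech}(\pi y)\,dy=\mathrm{sech}(z/2)$, applied with $z=\log(\Lambda/\tau)$.

In the two experiments, $\mathbb E_0\Lambda^\zeta$ equals $\exp(E_{\mathcal P})$ and $\exp(E_{\mathcal G})$ respectively, where
$$E_{\mathcal P}=\lambda\int\big[(1+\kappa\psi/\sqrt\lambda)^\zeta-1\big],\qquad E_{\mathcal G}=2\lambda\,\zeta(\zeta-1)\int\big[(1+\kappa\psi/\sqrt\lambda)^{1/2}-1\big]^2.$$
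Taylor expansion gives, with remainders $O((1+|y|)^4/\lambda)$,
$$E_{\mathcal P}\simeq\zeta(\zeta-1)\Big[\frac{\kappa^2}2+\frac{(\zeta-2)\kappa^3m_3}{6\sqrt\lambda}\Big],\qquad E_{\mathcal G}\simeq\zeta(\zeta-1)\Big[\frac{\kappa^2}2-\frac{\kappa^3m_3}{4\sqrt\lambda}\Big].$$
Both exponents have nonpositive real part, since $|\mathbb E_0\Lambda^\zeta|\le1$. Hence $|e^{E_{\mathcal P}}-e^{E_{\mathcal G}}|\le|E_{\mathcal P}-E_{\mathcal G}|$, and dominated convergence applies in (11). It yields
$$\sqrt\lambda\,\big(T_{\mathcal P}(\tau)-T_{\mathcal G}(\tau)\big)\to-\sqrt\tau\int_{\mathbb R}\sin(y\log\tau)\,\frac{\kappa^3m_3\,y\,(\frac14+y^2)\,e^{-\kappa^2(1/4+y^2)/2}}{12\cosh\pi y}\,dy.$$
The integral is the sine transform of a nonzero odd integrable function. It is therefore a nonzero odd function of $\log\tau$, and it takes both signs. Fix a $\tau$ giving the desired sign. The weight in the first integral of (11) is positive and integrable, so (10) follows.

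**Step 2: all cells.** Give the bits $\theta_Q$ independent priors with odds $x$. For an integer $k$, let the loss be $1$ if an estimate of $\theta$ has more than $k$ wrong bits, and $0$ otherwise.

Given the data, the bits are independent. Choosing the more probable value of each bit minimizes every conditional error probability, so it is a Bayes rule. The Bayes risk is therefore $\mathbb P(\mathrm{Bin}(N,e(x))>k)$.

For $0\le e<e'\le1$ with $e'-e\le N^{-1/2}$,
$$\mathbb P(\mathrm{Bin}(N,e')>k)-\mathbb P(\mathrm{Bin}(N,e)>k)=N\int_e^{e'}\mathbb P(\mathrm{Bin}(N-1,a)=k)\,da.$$
Sum this identity over the at most $5\sqrt N$ integers $k$ with $|k-(N-1)e|\le2\sqrt N$. By Chebyshev's inequality, the sum is at least $\frac34N(e'-e)$. So some $k$ gives a difference of at least $\frac3{20}\sqrt N(e'-e)$. By monotonicity in $e'$, a gap larger than $N^{-1/2}$ gives a difference of at least $3/20$.

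Apply this with each sign in (10). Both deficiencies between $\mathcal P_n$ and $\mathcal G_n$ are then at least $c\min\{1,\sqrt{N/\lambda}\}$, which has order $r_n$ by (8). ∎

## 5 Conclusion

We have shown that density estimation on $[0,1]^d$ is asymptotically equivalent to Gaussian white noise exactly when the Hölder exponent exceeds $d/2$, and we have found the order of the Le Cam distance for every exponent. The proof writes the sample as a continuum of Gaussian regression problems, and replaces the gradient in each one by its polynomial fits.

Three questions remain. Firstly, one could allow densities that approach zero, as [19] does in one dimension. Secondly, our constants are not tracked in $d$, so the case of growing dimension is open. Lastly, Algorithm 1 runs in continuous time and its reverse kernel is a conditional law. It would be useful to have efficient implementations of both.

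## Appendix A: Pilot Estimates and Poissonization

This appendix holds for every $\eta>0$. We use $h$, $f_Q$, and $\mathcal Q$ from Section 4.2, and take $n$ sufficiently large.

**Lemma 2 (Pilot Estimates).** *The following bounds hold uniformly over $f\in\Sigma$.*

1. *From $\lfloor n/4\rfloor$ independent draws, one can compute a density $\hat f$ with $\mathbb E\|\hat f-f\|_{L^2}^2\le Ch^{2\eta}$.*
2. *From either $\mathcal P_{n/2}$ or $\mathcal G_{n/2}$, one can compute finitely valued $\hat q_Q\in\mathcal Q$ with $\mathbb E\|f_Q-\hat q_Q\|_\eta^4\le Ch^{4\eta}$.*

*Proof.* Let $p_Q$ be the Taylor polynomial of degree $l$ of $f_Q$ at $0$. The derivatives of $f_Q-p_Q$ up to order $l$ vanish at $0$. Those of order $l$ have Hölder seminorm at most $Lh^\eta$. Hence $\|f_Q-p_Q\|_\eta\le Ch^\eta$, and $p_Q\in\mathcal Q$.

It follows that the $L^2$ projection of $f_Q$ onto polynomials of degree at most $l$ is uniformly within $Ch^\eta$ of $f_Q$. The same holds for $\sqrt{f_Q}$, since $\|\sqrt f\|_\eta\le C$.

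For part 1, estimate the projection coefficients on each cell by sample means. The squared bias is $O(h^{2\eta})$, and the integrated variance is $O(h^{-d}/n)=O(h^{2\eta})$. Then project in $L^2$ onto the closed convex set of densities, which does not increase the error.

For part 2, let $\lambda=nh^d/2\asymp h^{-2\eta}$. In the Poisson case, estimate the coefficient of each orthonormal polynomial $\phi$ by $\lambda^{-1}\sum_i\phi(X_i)$, summing over the rescaled points in $Q$. This estimate is unbiased and has fourth central moment $O(\lambda^{-2})$. In the Gaussian case, the coefficients of $\sqrt{f_Q}$ are observed with $N(0,1/(4\lambda))$ errors, and we square the resulting polynomial. In both cases we obtain $\tilde f_Q$ with
$$\mathbb E\|\tilde f_Q-f_Q\|_\infty^4\le Ch^{4\eta}.$$

Let $\hat q_Q$ be a point nearest to $\tilde f_Q$ in a fixed finite $h^\eta$-net of $\mathcal Q$, in the supremum norm. Then $\|\hat q_Q-p_Q\|_\infty\le2\|\tilde f_Q-f_Q\|_\infty+Ch^\eta$. The equivalence of norms on polynomials of degree at most $l$ completes the proof. ∎

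**Lemma 3 (Poissonization).** $\Delta(\mathcal D_n,\mathcal P_n)\le Ch^\eta$.

*Proof.* Fix a density $\hat f$, and put $\chi=\int(\hat f-f)^2/f$. Shuffle together $k$ draws from $f$ and $r$ draws from $\hat f$. The $\chi^2$-divergence of the result from $f^{\otimes(k+r)}$ is
$$\mathbb E(1+\chi)^{|I\cap I'|}-1,$$
where $I,I'$ are independent uniform $r$-subsets of $\{1,\dots,k+r\}$.

The expectation of a convex function of a hypergeometric variable is at most that for the corresponding binomial variable [10, Theorem 4]. So the divergence is at most $\exp(\chi r^2/(k+r))-1$. Since total variation is at most $1$, and at most half the square root of this divergence,
$$\mathrm{TV}\le r\sqrt{\chi/(k+r)}.\tag{12}$$

The experiment $\mathcal P_n$ is equivalent to a sample of independent size $M\sim\mathrm{Poisson}(n)$, whose law does not depend on $f$. We must therefore convert a sample of size $n$ to one of size $M$, or the reverse. The event $M<n/2$ has probability at most $4/n$, and we ignore it.

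If the target size is smaller, discard points. Otherwise, set aside the first $\lfloor n/4\rfloor$ points and compute $\hat f$ from them by Lemma 2. Shuffle $r=|M-n|$ draws from $\hat f$ into the remaining $k\ge n/4$ points, and return these together with the points set aside.

Apply (12) conditionally on $M$ and on the points set aside. The total error is at most
$$\frac4n+\frac{2\,\mathbb E|M-n|}{\sqrt n}\,(\mathbb E\chi)^{1/2}\le Ch^\eta.\qquad∎$$
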